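# A SHORT PROOF OF BAYES RISK CONSISTENCY FOR CROSS-VALIDATED MARKOV CLASSIFIERS OF CHARACTER SEQUENCES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Dutta, Chaudhuri, and Ghosh (2014) proved that a classifier based on Markov likelihoods is Bayes risk consistent when the orders of the models are selected by cross-validation. We give a short proof of their theorem under the same hypotheses. There are only finitely many classifiers of sequences of a given length, so a small change in the class distributions preserves every strict comparison between two of them. This one observation handles both the fitting of the models and the selection of their orders, and the only limit theorem needed is Bernoulli's law of large numbers. The proof also shows that the selected classifier is exactly a Bayes rule with probability tending to one. Their companion theorem on regression depth follows in the same way, while an example shows that their claim for support vector machines and distance weighted discrimination needs further conditions.

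*Key words and phrases:* Bayes classifier, finite sample space, misclassification probability, order of a Markov model, regression depth, $V$-fold cross-validation.

## 1. Introduction

Two examples illustrate the problem of classifying strings over a finite alphabet. In the first, a fragment of DNA is read as a string of 57 letters from {A, T, C, G}, and one asks whether it is a promoter. In the second, a cardiac image is summarized by 22 binary findings, and one asks whether the heart is normal. Dutta, Chaudhuri, and Ghosh (2014), referred to below as DCG, analyzed both problems. Their first method fits a Markov model to each class, selects the orders by cross-validation (CV), and classifies using the fitted likelihoods. Their main result, Theorem 1 of that paper, is that this procedure attains the Bayes risk in the limit.

In such problems the number of training sequences grows, while their length $d$ and the alphabet $S$, of size $s\ge2$, stay fixed. Suppose that there are $J$ classes, with prior probabilities $\pi_1,\ldots,\pi_J$ and distributions $\mathbf G=(G_1,\ldots,G_J)$ on $S^d$. A classifier is a map $\delta:S^d\to\{1,\ldots,J\}$. For any vector $\mathbf Q=(Q_1,\ldots,Q_J)$ of distributions on $S^d$, put

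$$
\Delta_{\mathbf Q}(\delta)=\sum_{j=1}^J\pi_jP_{Q_j}\{\delta(\mathbf X)\ne j\}=1-\sum_{\mathbf x\in S^d}\pi_{\delta(\mathbf x)}Q_{\delta(\mathbf x)}(\mathbf x). \tag{1.1}
$$

Let $\delta_{\mathbf Q}(\mathbf x)$ be the least $j$ that maximizes $\pi_jQ_j(\mathbf x)$. By (1.1), $\delta_{\mathbf Q}$ minimizes $\Delta_{\mathbf Q}$. The misclassification probability of $\delta$ is $\Delta_{\mathbf G}(\delta)$, and its minimum is the Bayes risk $\Delta_B$. We call every classifier that attains $\Delta_B$ a Bayes rule.

Fitting and validation both replace $\mathbf G$ in (1.1) by an approximation. One uses the fitted Markov distributions, and the other uses the empirical distributions of a fold. Our proof rests on the fact that every sufficiently close approximation ranks the classifiers correctly.

Section 2 states the theorem and the two facts behind it, and compares the argument with earlier work. Section 3 deals with the other two theorems of DCG, and is not needed for the main result. Section 4 has some closing comments, and the proofs are collected in the Appendix.

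## 2. Classifiers Based on Markov Models

For $0\le k\le d$, a distribution $H$ on $S^d$ is Markov of order $k$, with initial probabilities (i.p.) $q$ and stationary transition probabilities (t.p.) $p$, if

$$
H(\mathbf x)=q(x_1,\ldots,x_k)\prod_{l=k+1}^d p(x_l\mid x_{l-k},\ldots,x_{l-1}). \tag{2.1}
$$

For $k=0$ we take $q=1$, and for $k=d$ there are no t.p. Such a distribution is also Markov of any higher order: absorb the first few factors into $q$, and let $p$ ignore the extra letters.

Write $f_{\mathbf x}(w,m)$ for the number of times that the word $w\in S^k$ is followed by the letter $m$ in $\mathbf x$. For an arbitrary distribution $H$ on $S^d$, let $M_k(H)$ be the distribution (2.1) with parameters

$$
q_H(w)=P_H\{(X_1,\ldots,X_k)=w\},\qquad p_H(m\mid w)=\frac{E_Hf_{\mathbf X}(w,m)}{\sum_{a\in S}E_Hf_{\mathbf X}(w,a)}. \tag{2.2}
$$

Any convention may be used when a denominator vanishes. If $H$ is the empirical distribution of a sample, these are the maximum likelihood estimates used by DCG. We call $H$ positive if $H(\mathbf x)>0$ for every $\mathbf x$.

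**Fact 1 :** *Let $H$ be positive. Then the parameters (2.2) are positive, and $M_k$ is continuous at $H$. If $H$ is also Markov of order $k$, then $M_k(H)=H$.*

Fix an upper bound $\bar k$ for the orders, and let $\mathbf k=(k_1,\ldots,k_J)$ range over $\{0,\ldots,\bar k\}^J$. Inequalities between such vectors are coordinatewise. Put $M_{\mathbf k}(\mathbf Q)=(M_{k_1}(Q_1),\ldots,M_{k_J}(Q_J))$. The likelihood classifier of orders $\mathbf k$ fitted to $\mathbf Q$ is

$$
\delta[\mathbf k,\mathbf Q]=\delta_{M_{\mathbf k}(\mathbf Q)}.
$$

As in DCG, let $\Delta(\mathbf k)$ be the infimum of $\Delta_{\mathbf G}(\delta_{\mathbf H})$ over all $\mathbf H=(H_1,\ldots,H_J)$ in which $H_j$ is Markov of order $k_j$ with positive i.p. and t.p.

The training sample consists of $n_j$ independent sequences from $G_j$, for $1\le j\le J$. Let $n_0=\min_jn_j$, and fix $V\ge2$. The sample from class $j$ is divided into $V$ folds of size $\lfloor n_j/V\rfloor$ or $\lceil n_j/V\rceil$, independently of the observed values. Denote the vectors of class-wise empirical distributions by $\widehat{\mathbf G}$ for the whole sample, $\widehat{\mathbf G}^{(v)}$ for the $v$th fold, and $\widehat{\mathbf G}^{(-v)}$ for the sample without that fold. The CV criterion of DCG is then

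$$
\widehat\Delta_{CV}(\mathbf k)=\frac1V\sum_{v=1}^V\Delta_{\widehat{\mathbf G}^{(v)}}\big(\delta[\mathbf k,\widehat{\mathbf G}^{(-v)}]\big). \tag{2.3}
$$

Let $\hat{\mathbf k}_{CV}$ be any minimizer of (2.3). The final classifier is $\hat\delta=\delta[\hat{\mathbf k}_{CV},\widehat{\mathbf G}]$.

Call $\mathbf Q$ *faithful* if, for all classifiers $\delta$ and $\delta'$,

$$
\Delta_{\mathbf G}(\delta)<\Delta_{\mathbf G}(\delta')\quad\text{implies}\quad\Delta_{\mathbf Q}(\delta)<\Delta_{\mathbf Q}(\delta').
$$

**Fact 2 :** *Every $\mathbf Q$ in some neighborhood of $\mathbf G$ is faithful.*

These two facts yield the following result, whose last assertion is Theorem 1 of DCG.

**Theorem 1.** *For $1\le j\le J$, let $G_j$ be Markov of order $k_j^\star\le\bar k$, with positive i.p. and positive stationary t.p. Suppose that $\Delta(\mathbf k)>\Delta_B$ whenever $\mathbf k\ngeq\mathbf k^\star=(k_1^\star,\ldots,k_J^\star)$. Then, as $n_0\to\infty$,*

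$$
P\{\hat{\mathbf k}_{CV}\ge\mathbf k^\star\ \text{and}\ \hat\delta\ \text{is a Bayes rule}\}\to1.
$$

*In particular, the misclassification probability $E\Delta_{\mathbf G}(\hat\delta)$ converges to $\Delta_B$.*

The Bayes rule need not be unique, and the sample sizes may grow at unrelated rates. The proof also covers CV averaged over repeated splits. Almost sure convergence and an exponential rate follow from a remark placed after it.

The only earlier proof known to us is that of DCG. They use the linearity of the class boundaries to obtain a Vapnik-Chervonenkis (VC) class, and derive a uniform strong law from Hoeffding's inequality, a VC bound, and the Borel-Cantelli lemma. They then pass from convergence of the estimated parameters to convergence of the risks, study the limits of the CV criterion, and finish by dominated convergence. One could shorten this route by replacing the VC bound with a union bound. One would still have to find the limits of the criterion. One would also have to justify the convergence of the risks, which are step functions of the parameters, for instance by the plug-in inequality (see, e.g., Devroye, Györfi, and Lugosi (1996, Chap. 2)). We keep DCG's plan of excluding the orders $\mathbf k\ngeq\mathbf k^\star$, and Fact 1 is our form of the consistency of their estimates. Fact 2 replaces the uniform law, the plug-in step, and the limits of the criterion all at once.

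The idea behind Fact 2 is not new. Glick (1973) showed that sample-based multinomial rules approach the optimal error exponentially fast (see also Devroye, Györfi, and Lugosi (1996, Chap. 27); Haberman (2006)). That sampling eventually orders finitely many alternatives correctly is the basis of ordinal comparison in simulation (see Dai (1996)), and of the analysis of discrete stochastic optimization by Kleywegt, Shapiro, and Homem-de-Mello (2002). Our contribution is to apply it to the fitted models and the validation folds together.

## 3. Other Linear Classifiers

Now take $J=2$, and drop the Markov assumption. For $1\le k\le\bar k$, let $\mathbf T_{\mathbf x}(k)$ be a column vector with two blocks. The first lists, for each word of length $k-1$, the indicator that $\mathbf x$ begins with it, and is omitted when $k=1$. The second lists the counts in $\mathbf x$ of the words of length $k$. Let $\mathcal L_k$ consist of the rules that choose class 1 exactly when $\boldsymbol\gamma\mathbf T_{\mathbf x}(k)\ge0$, for some row vector $\boldsymbol\gamma$. Put $\Delta^{\mathcal L}(k)=\min_{\delta\in\mathcal L_k}\Delta_{\mathbf G}(\delta)$, and let $k^\circ$ be the least minimizer of $\Delta^{\mathcal L}(k)$.

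The regression depth classifier (see Ghosh and Chaudhuri (2005)) minimizes the prior-weighted training error. Accordingly, let $\delta^R[k,\mathbf Q]$ be any minimizer of $\Delta_{\mathbf Q}$ over $\mathcal L_k$. Choose $\hat k_R$ by minimizing (2.3) with $\delta^R[k,\cdot]$ in place of $\delta[\mathbf k,\cdot]$, and put $\hat\delta_R=\delta^R[\hat k_R,\widehat{\mathbf G}]$. The next result contains Theorem 2 of DCG.

**Theorem 2.** *For arbitrary $G_1$ and $G_2$, we have $P\{\Delta_{\mathbf G}(\hat\delta_R)=\Delta^{\mathcal L}(k^\circ)\}\to1$ as $n_0\to\infty$. Hence $E\Delta_{\mathbf G}(\hat\delta_R)\to\Delta^{\mathcal L}(k^\circ)$, and this limit is $\Delta_B$ if $\mathcal L_{k^\circ}$ contains a Bayes rule.*

Support vector machines (SVM) and distance weighted discrimination (DWD) choose $\boldsymbol\gamma$ by minimizing

$$
\frac{n_1}{n}E_{\widehat G_1}\ell\big(\boldsymbol\gamma\mathbf T_{\mathbf X}(k)\big)+\frac{n_2}{n}E_{\widehat G_2}\ell\big(-\boldsymbol\gamma\mathbf T_{\mathbf X}(k)\big)+\lambda\|\boldsymbol\gamma\|^2, \tag{3.1}
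$$

where $n=n_1+n_2$. For SVM, $\ell(z)=\max\{0,1-z\}$ and $\lambda\ge0$, and the constraint $\|\boldsymbol\gamma\|\le1$ is optional. For DWD, the constraint is imposed, $\lambda=0$, and $\ell(z)$ equals $2\sqrt{C_0}-C_0z$ for $z\le1/\sqrt{C_0}$ and $1/z$ otherwise, where $C_0>0$.

Theorem 3 of DCG asserts that both methods are Bayes risk consistent when the Bayes rule has a linear class boundary, which they use in the form $\Delta^{\mathcal L}(k^\circ)=\Delta_B$. Their proof appeals to Fisher consistency. That property concerns minimization over all score functions, and it need not survive a restriction to linear ones (see Ben-David et al. (2012); Cheng and Duchi (2025, Sec. 4.1)). A linear SVM can even assign every point to one class (see Rifkin, Pontil, and Verri (1999)). The following example shows that this happens in the present setting.

**Theorem 3.** *Let $\bar k\ge1$, $d\ge\bar k+2$, $S=\{-1,1\}$, $\pi_1=2/3$, and $\pi_2=1/3$. Put*

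$$
G_1(\mathbf x)=2^{-d},\qquad G_2(\mathbf x)=2^{-d}\Big\{1+\frac{h(\mathbf x)}d\Big\},\qquad h(\mathbf x)=x_1\cdots x_d\,(1+x_1+\cdots+x_d).
$$

*Then the Bayes rule belongs to $\mathcal L_1$, and $\Delta_B=1/3-1/(3d\,2^d)$. However, if $n\to\infty$, $n_j/n\to\pi_j$, and $\lambda\to0$, the misclassification probabilities of SVM and DWD converge to $1/3$, whatever method is used to select $k\in\{1,\ldots,\bar k\}$.*

## 4. Concluding Remarks

The Markov structure enters the proof of Theorem 1 only through Fact 1. The same proof applies to any finite list of fitting procedures, each of which is of one of two kinds. For the first kind, which must be present, the fitted distributions tend to $\mathbf G$ as $\mathbf Q\to\mathbf G$. For the second, no $\mathbf Q$ near $\mathbf G$ yields a Bayes rule.

Like the theorem of DCG, our result is asymptotic with $d$ fixed. The neighborhood used in the proof can be very small when $d$ is large, so the bound (A.1) below is not a guide to the sample sizes needed in practice.

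## Appendix : Proofs and Mathematical Details

**Proof of Fact 1.** The probabilities and expectations in (2.2) are linear functions of $H$, and they are positive when $H$ is positive. This gives the first assertion. If $H$ satisfies (2.1), then $q_H=q$, and adding over the positions at which $w$ may start gives

$$
E_Hf_{\mathbf X}(w,m)=p(m\mid w)\sum_{l=1}^{d-k}P_H\{(X_l,\ldots,X_{l+k-1})=w\}.
$$

The sum does not depend on $m$, so it cancels in (2.2), and $p_H=p$. ∎

**Proof of Fact 2.** There are finitely many classifiers, so faithfulness is a finite system of strict inequalities between continuous functions of $\mathbf Q$. These hold at $\mathbf G$, and therefore near $\mathbf G$. ∎

**Proof of Theorem 1.** Each $G_j$ is positive. By Fact 1, for every $\mathbf k\ge\mathbf k^\star$ we have $M_{\mathbf k}(\mathbf Q)\to\mathbf G$ as $\mathbf Q\to\mathbf G$. By Fact 2, there is thus a neighborhood $U$ of $\mathbf G$ such that every $\mathbf Q\in U$ has positive components, is faithful, and has $M_{\mathbf k}(\mathbf Q)$ faithful for all $\mathbf k\ge\mathbf k^\star$. For $\mathbf Q\in U$, two things follow.

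(a) If $\mathbf k\ge\mathbf k^\star$, then $\delta[\mathbf k,\mathbf Q]$ is a Bayes rule. Indeed, it minimizes $\Delta_{M_{\mathbf k}(\mathbf Q)}$, and by faithfulness a rule with smaller $\Delta_{\mathbf G}$ would have smaller $\Delta_{M_{\mathbf k}(\mathbf Q)}$.

(b) If $\mathbf k\ngeq\mathbf k^\star$, then $\delta[\mathbf k,\mathbf Q]$ is not a Bayes rule. Indeed, its parameters are positive by Fact 1, so its misclassification probability is at least $\Delta(\mathbf k)>\Delta_B$.

Let $A$ be the event that $\widehat{\mathbf G}$ and all the $\widehat{\mathbf G}^{(v)}$ and $\widehat{\mathbf G}^{(-v)}$ lie in $U$. Each of their finitely many coordinates is a binomial proportion from at least $\lfloor n_0/V\rfloor$ trials, and its mean is the corresponding coordinate of $\mathbf G$. So $P(A)\to1$ by the weak law of large numbers.

Suppose that $A$ occurs, and let $\mathbf k\ngeq\mathbf k^\star$. By (a), (b), and the faithfulness of $\widehat{\mathbf G}^{(v)}$,

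$$
\Delta_{\widehat{\mathbf G}^{(v)}}\big(\delta[\mathbf k^\star,\widehat{\mathbf G}^{(-v)}]\big)<\Delta_{\widehat{\mathbf G}^{(v)}}\big(\delta[\mathbf k,\widehat{\mathbf G}^{(-v)}]\big)\qquad\text{for every }v.
$$

Thus $\mathbf k$ loses to $\mathbf k^\star$ on every fold, and cannot minimize (2.3). Hence $\hat{\mathbf k}_{CV}\ge\mathbf k^\star$, and $\hat\delta$ is a Bayes rule by (a) with $\mathbf Q=\widehat{\mathbf G}$. Finally, $0\le E\Delta_{\mathbf G}(\hat\delta)-\Delta_B\le P(A^c)\to0$. ∎

**Remark (repeated splits, rates, and almost sure convergence).** If (2.3) is averaged over $B$ splits, let $A$ refer to the folds of all of them. The proof is unchanged.

For a rate, choose $\eta>0$ such that $U$ contains every $\mathbf Q$ with $\max_{j,\mathbf x}|Q_j(\mathbf x)-G_j(\mathbf x)|<\eta$. A binomial proportion from $r$ trials differs from its mean by $\eta$ or more with probability at most $2e^{-2r\eta^2}$ (see Hoeffding (1963)). Therefore

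$$
E\Delta_{\mathbf G}(\hat\delta)-\Delta_B\le P(A^c)\le2(2BV+1)s^d\sum_{j=1}^Je^{-2\eta^2\lfloor n_j/V\rfloor}. \tag{A.1}
$$

Suppose further that the sample and splits of class $j$ are indexed by $n_j$ alone. The $j$th term in (A.1) bounds the probability of a deviation in class $j$, and it is summable over $n_j$. Applying the Borel-Cantelli lemma to each class shows that, almost surely, $\hat\delta$ is a Bayes rule for all sufficiently large $n_0$.

**Proof of Theorem 2.** If $\mathbf Q$ is faithful, a minimizer of $\Delta_{\mathbf Q}$ over $\mathcal L_k$ also minimizes $\Delta_{\mathbf G}$ over $\mathcal L_k$. Thus $\Delta_{\mathbf G}(\delta^R[k,\mathbf Q])=\Delta^{\mathcal L}(k)$. By Fact 2 and the weak law, $\widehat{\mathbf G}$ and all the $\widehat{\mathbf G}^{(v)}$ and $\widehat{\mathbf G}^{(-v)}$ are faithful with probability tending to one. On that event, any $k$ with $\Delta^{\mathcal L}(k)>\Delta^{\mathcal L}(k^\circ)$ loses to $k^\circ$ on every fold. Hence $\Delta_{\mathbf G}(\hat\delta_R)=\Delta^{\mathcal L}(\hat k_R)=\Delta^{\mathcal L}(k^\circ)$. The expectations converge because $0\le\Delta_{\mathbf G}\le1$. ∎

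**Proof of Theorem 3.** If $\mathbf x$ has $N$ entries equal to $-1$, then $h(\mathbf x)=(-1)^N(d+1-2N)$. So $h=d+1$ when $N=0$, and $|h|\le d-1$ otherwise. Also, $h$ is a sum of products of at least $d-1$ distinct coordinates. Hence $\sum_{\mathbf x}h(\mathbf x)g(\mathbf x)=0$ whenever $g$ depends on at most $d-2$ coordinates. It follows that $G_2$ is a positive distribution under which any $\bar k$ coordinates are jointly uniform.

Since $\pi_2G_2-\pi_1G_1=(h-d)/(3d\,2^d)$, the Bayes rule chooses class 2 exactly when $N=0$. Comparison with the constant rule 1, whose misclassification probability is $1/3$, gives the stated value of $\Delta_B$. The Bayes rule chooses class 1 exactly when $dN-(d-N)\ge0$, so it belongs to $\mathcal L_1$.

Next, fix $k\le\bar k$ and write $\mathbf T_{\mathbf x}=\mathbf T_{\mathbf x}(k)$. This vector has the same mean $\boldsymbol\mu$ in both classes. The entries of $\boldsymbol\mu$ are constant within each block, and the block sums of $\mathbf T_{\mathbf x}$ do not depend on $\mathbf x$. So $\boldsymbol\mu^\top\mathbf T_{\mathbf x}$ is constant, and equals its mean $\|\boldsymbol\mu\|^2$. Define

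$$
L(\boldsymbol\gamma)=\tfrac23E_{G_1}\ell(\boldsymbol\gamma\mathbf T_{\mathbf X})+\tfrac13E_{G_2}\ell(-\boldsymbol\gamma\mathbf T_{\mathbf X}),\qquad\psi(c)=\tfrac23\ell(c)+\tfrac13\ell(-c).
$$

Both losses are convex, so Jensen's inequality gives $L(\boldsymbol\gamma)\ge\psi(\boldsymbol\gamma\boldsymbol\mu)$, with equality when $\boldsymbol\gamma$ is a multiple of $\boldsymbol\mu^\top$. Differentiation shows that $\psi$ decreases strictly up to $c^\star$ and increases strictly thereafter, where $c^\star=1$ for SVM and $c^\star=\sqrt{2/C_0}$ for DWD. There are two cases.

(i) The constraint is imposed and $\|\boldsymbol\mu\|\le c^\star$. Then $\boldsymbol\gamma\boldsymbol\mu\le\|\boldsymbol\mu\|$, with equality only at $\boldsymbol\gamma=\boldsymbol\mu^\top/\|\boldsymbol\mu\|$. This is therefore the unique minimizer of $L$, and its score $\boldsymbol\gamma\mathbf T_{\mathbf x}$ equals $\|\boldsymbol\mu\|$ for all $\mathbf x$.

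(ii) Otherwise, $c^\star\boldsymbol\mu^\top/\|\boldsymbol\mu\|^2$ is admissible. Every minimizer then has $\boldsymbol\gamma\boldsymbol\mu=c^\star$ and gives equality in Jensen's inequality for each class. Each loss has a supporting line that touches its graph only at $c^\star$, namely the line of slope $-1/2$ for SVM and the tangent for DWD. Since $G_1$ is positive, equality forces $\boldsymbol\gamma\mathbf T_{\mathbf x}=c^\star$ for all $\mathbf x$.

In either case, all minimizers of $L$ have the same constant score $c_k>0$.

Finally, realize the samples as initial segments of infinite i.i.d. sequences, and work on the almost sure event that $\widehat{\mathbf G}\to\mathbf G$. Let $u_n\in\mathbb R^{S^d}$ be the vector of scores of a minimizer of (3.1). Write $F_n(u)$ for (3.1) without its penalty, regarded as a function of the scores. For every admissible $\boldsymbol\gamma$,

$$
F_n(u_n)\le F_n(\boldsymbol\gamma\mathbf T)+\lambda\|\boldsymbol\gamma\|^2. \tag{A.2}
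$$

The sequence $u_n$ is bounded. This is clear under the constraint. For unconstrained SVM, it follows from $F_n(u_n)\le F_n(0)=1$, because $\ell(z)+\ell(-z)\ge|z|$ and the weights $n_j\widehat G_j(\mathbf x)/n$ have positive limits.

The admissible score vectors form a compact set or a linear subspace, so any limit point of $u_n$ is the score of some admissible $\boldsymbol\gamma_0$. Taking limits in (A.2) shows that $\boldsymbol\gamma_0$ minimizes $L$. Hence $u_n(\mathbf x)\to c_k>0$ for every $\mathbf x$. For large $n$, the fitted classifier is therefore the constant rule 1, simultaneously for all $k\le\bar k$. Bounded convergence completes the proof. ∎

## References

Ben-David, S., Loker, D., Srebro, N. and Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. In *Proceedings of the 29th Int. Conf. Mach. Learn.* arXiv:1206.6442.

Cheng, C. and Duchi, J. (2025). Some robustness properties of label cleaning. arXiv:2509.11379.

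Dai, L. (1996). Convergence properties of ordinal comparison in the simulation of discrete event dynamic systems. *J. Optim. Theory Appl.* **91**, 363-388.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

Dutta, S., Chaudhuri, P. and Ghosh, A. K. (2014). Linear discriminant analysis of character sequences using occurrences of words. *Statist. Sinica* **24**, 493-514.

Ghosh, A. K. and Chaudhuri, P. (2005). On data depth and distribution free discriminant analysis using separating surfaces. *Bernoulli* **11**, 1-27.

Glick, N. (1973). Sample-based multinomial classification. *Biometrics* **29**, 241-256.

Haberman, S. J. (2006). Bias in estimation of misclassification rates. *Psychometrika* **71**, 387-394.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

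Kleywegt, A. J., Shapiro, A. and Homem-de-Mello, T. (2002). The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.* **12**, 479-502.

Rifkin, R., Pontil, M. and Verri, A. (1999). A note on support vector machine degeneracy. In *Algorithmic Learning Theory*, Lecture Notes in Artificial Intelligence **1720**, 252-263. Springer, Berlin.
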